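# ON THE SHORTEST INTERVALS OF ALL SIZES IN A SAMPLE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Venter's estimates of the mode are read off from the shortest interval $I_s$ that holds $s+1$ of $n$ independent, identically distributed observations. We ask how the intervals for different $s$ are related. Count the runs of consecutive order statistics that have $d$ fewer members than $I_s$ and are no longer than $I_s$. For every continuous parent distribution the expected count is at most an absolute constant times $d^2$, provided $s\ge d^2\log(en/s)$. Our bounds imply that all of $I_1,\dots,I_{n-1}$ can be found exactly in expected time $O(n\log n)$, uniformly over all parent distributions. Suppose further that the parent has a positive continuous density on an interval, that $I_s$ keeps away from the ends of this interval, and that $s/\log n\to\infty$. Then for fixed $d$ the count has an explicit limit law with mean $(d+1)^2$, and $P(I_{s-1}\subset I_s)\to 2-2\log 2$.

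**2. Introduction.** Let $Y_1\le\dots\le Y_n$ be the order statistics of $n$ independent observations with distribution function $F$. Unless the contrary is stated, $F$ is continuous. A pair $(i,j)$ with $1\le i\le j\le n$ is a *window*, with *ends* $i$ and $j$, *span* $j-i$ and *length* $Y_j-Y_i$. With probability one (wp 1), distinct windows of positive span have distinct lengths. For $1\le s<n$ define $L_s$, $K_s$ and $I_s$ by

$$L_s=\min_j\,(Y_{j+s}-Y_j)=Y_{K_s+s}-Y_{K_s},\qquad I_s=[Y_{K_s},Y_{K_s+s}], \tag{2.1}$$

and put $L_s=\infty$ for $s\ge n$. Venter [15] takes $s=2r_n$ and estimates the mode by the midpoint of $I_s$ or by its middle observation.

The span he recommends depends on the unknown shape of the peak, so one would like to inspect all spans. For a strictly unimodal density the corresponding population intervals are nested. The sample intervals need not be, and the direct way to find them examines all $\binom n2$ windows. How much, then, does the shortest interval of one span tell us about those of other spans?

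For $1\le d\le s$, call a window a *$d$-rival* of $I_s$ if it has span $s-d$ and length at most $L_s$. Write

$$N(s,d)=\text{number of $d$-rivals},\qquad W(s,d)=\max\{|j-K_s|:(j,j+s-d)\text{ is a $d$-rival}\}. \tag{2.2}$$

The shortest window of span $s-d$ is a rival, so $|K_{s-d}-K_s|\le W(s,d)$ for $d<s$.

In Section 3 we bound $N$ and $W$, for spans that are not too small, with no assumption on the shape of $F$. In Section 4 we deduce that all the shortest intervals together cost no more, in order of magnitude, than sorting the sample. Section 5 gives limit laws under conditions that include those of Venter's consistency theorem. They show that the orders of the bounds are correct.

Limit theory for $I_s$ and $L_s$ is found in [15], Grübel [9] and Kim and Pollard [11], on scales too coarse to separate neighbouring spans. For a uniform parent and a single span $s\ge n/2$, the window lengths form a random walk with Laplace increments, up to location and scale. Pitman and Tang [13] study that walk near its minimum. The Markov chain in Section 5, which is due to Pitman [12], also appears in their work. The general principle that a random optimization problem has few nearly optimal solutions is familiar; see Beier and Vöcking [2].

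Finding every $L_s$ for arbitrary data is as hard as $(\min,+)$-convolution (Gusain, Rahul and Subramanian [10]; see also Cygan et al. [7]). For that problem a worst-case exponent below 2 was obtained only recently, by Alman and Vassilevska Williams [1]. Chi, Duan, Xie and Zhang [5] attain $n^{3/2}$, up to logarithms, for monotone integer sequences with entries $O(n)$, and Bringmann and Cassis [3] treat nearly convex sequences. Like these two papers, we work from coarse to fine and discard candidates on the way. Bussieck et al. [4] obtain expected time $O(n\log n)$ for sequences in random order, a model that excludes ordered samples. We know of no earlier near-linear bound for samples from an arbitrary distribution.

Throughout, $C$ denotes an absolute constant whose value may change from place to place.

**3. Number and position of the rivals.** Write

$$\Lambda=\log(en/s),\qquad \kappa=(\Lambda/s)^{1/2}. \tag{3.1}$$

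THEOREM 1. *Let $F$ be continuous, $1\le d\le s<n$ and $\kappa\le1$. Then*

$$E\,N(s,d)\le Cd^2e^{C\kappa d}, \tag{3.2}$$

$$P\{W(s,d)>x\}\le Cd\,(x^{-1/2}+\kappa)\qquad\text{for all }x>0. \tag{3.3}$$

PROOF. Intervals of indices are understood as sets of integers, and $K=K_s$. We start with a convexity property of order statistics. For $k\ge1$ let

$$B_i=[i,i+k),\qquad B_i^*=[i-k,i+2k),$$

and suppose $B_i^*\subset[1,n]$. For an integer $t$ with $|t|\le k$, let $\mathbf Y_i(t)$ be the increasing vector formed by the $Y_j$ with $j\notin B_i^*$ and the $Y_{j+t}$ with $j\in B_i$. It omits two runs of order statistics, of sizes $k+t$ and $k-t$. On increasing vectors, its density with respect to the product of $n-2k$ copies of $F$ is

$$\frac{n!}{(k+t)!\,(k-t)!}\;u^{k+t}v^{k-t}.$$

Here $u$ and $v$ are the $F$-probabilities of the two intervals from which the runs were removed. They are the same functions of the vector for every $t$. Put $w(t)=(k+t)!(k-t)!/k!^2$. By Hölder's inequality, for every Borel set $A$,

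$$t\mapsto w(t)\,P\{\mathbf Y_i(t)\in A\}\quad\text{is log-convex.} \tag{3.4}$$

Sums of such functions are again log-convex, and hence convex. We also have

$$1\le w(t)\le4^{t^2/k}. \tag{3.5}$$

Indeed $\log w(t)=\sum_{j=1}^{|t|}\log\{(1+z_j)/(1-z_j)\}$ with $z_j=(2j-1)/(2k+1)$. The $j$th term divided by $2j-1$ increases with $j$. So for $t\neq0$ we have $t^{-2}\log w(t)\le k^{-2}\log w(k)\le k^{-1}\log4$.

For $0\le t\le s$ define

$$T_t=\{j\in[1,n-s]:Y_{j+s}-Y_{j+t}\le L_s\},\qquad \nu(k,t)=E\,\#\{i\in\mathbb Z:[i,i+k)\cap T_t\ne\emptyset\}.$$

The sets $T_t$ increase with $t$, and $T_0=\{K\}$. The function $\nu$ increases in both arguments and satisfies

$$\nu(k,t)\ge k,\qquad \nu(k',t)\le\lceil k'/k\rceil\,\nu(k,t),\qquad E\,N(s,d)\le\nu(1,d)+d. \tag{3.6}$$

Fix $k\le s/2$. For $k<i\le n-s$, let $H_i$ be the least length of a window of span $s$ with neither end in $B_i^*$, with $H_i=\infty$ if there is none. For $0\le t\le k$ put

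$$A_i(t)=\{Y_{j+s}-Y_{j+t}\le H_i\text{ for some }j\in B_i,\ j\le n-s\},\qquad g(t)=\sum_{k<i\le n-s}P(A_i(t)).$$

Since $j+s\notin B_i^*$ for $j\in B_i$, the event $A_i(t)$ has the form $\{\mathbf Y_i(t)\in A\}$ with $A$ free of $t$. Hence $wg$ is log-convex.

Call $i$ *close* if $B_i^*$ contains $K$ or $K+s$. At most $6k$ indices are close. We always have $H_i\ge L_s$, with equality when $i$ is not close. Also, fewer than $2k$ of the indices that can contribute to $\nu(k,t)$ are missing from the sum $g$. Therefore

$$g(0)\le6k,\qquad \nu(k,t)-2k\le g(t)\le\nu(k,t)+6k. \tag{3.7}$$

Let $\rho(d)=\nu(4d^2,d)/(4d^2)$, so that $\rho(d)\ge1$. By (3.6), the bound (3.2) will follow from

$$\rho(d)\le324\,e^{54\kappa d},\qquad1\le d\le s. \tag{3.8}$$

First let $8d^2>s$. The condition $\kappa\le1$ forces $s\ge2$. Take $k=\lfloor s/2\rfloor\ge s/3$ and $t^*=\min(k,\lceil\kappa s\rceil)$. Then $\kappa s/3\le t^*\le2\kappa s$, so that $t^{*2}/k\le12\Lambda$ and $\Lambda/t^*\le3\kappa$. As $g\le n\le se^\Lambda$, we get

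$$g(0)\le3s,\qquad w(t^*)g(t^*)\le se^{18\Lambda}.$$

For $d\le t^*$, log-convexity gives $g(d)\le3se^{18\Lambda d/t^*}\le3se^{54\kappa d}$, and so $\nu(k,d)\le4se^{54\kappa d}$. This last bound also holds for $d>t^*$, because then $\nu(k,d)\le n\le se^{3\kappa d}$. Since $4d^2>k$, (3.6) yields $\rho(d)\le2\nu(k,d)/k\le24e^{54\kappa d}$.

Next let $8d^2\le s$, and take $k=4d^2$. Log-convexity at $0,d,2d$, together with (3.5) and (3.7), gives

$$g(d)^2\le4g(0)g(2d)\le24k\{\nu(4k,2d)+6k\}\le240\,k^2\rho(2d).$$

Consequently

$$\rho(d)\le2+\{240\rho(2d)\}^{1/2}\le18\,\rho(2d)^{1/2}. \tag{3.9}$$

So (3.8) for $2d$ implies (3.8) for $d$, and downward induction proves (3.8) and (3.2).

We turn to (3.3). It is enough to prove that

$$P\{W(s,d)>28q^2\}\le Cd/q\qquad\text{for integers $q$ with }d\le q\le1/(9\kappa). \tag{3.10}$$

For we may take $q$ to be the integer part of $\min\{(x/28)^{1/2},1/(9\kappa)\}$, and (3.3) is trivial if this is less than $d$.

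Put $k=4q^2$. Then $s\ge20k$, since $\kappa^{-2}\le s$. By the convexity of $wg$, (3.7) and (3.8),

$$g(d)-g(0)\le(d/q)\,w(q)g(q)\le Ckd/q. \tag{3.11}$$

The events $A_i(t)$ increase with $t$. So the left side is the expected number of $i$ for which $A_i(d)$ occurs and $A_i(0)$ does not.

Suppose some $d$-rival $(u,v)$ has $u$ at distance more than $3k$ from each of $0$, $K$ and $K+s$. Then $j=u-d$ belongs to $T_d$. Each of the $k$ indices $i\in(j-k,j]$ appears in the sum $g$ and is not close, so $A_i(d)$ occurs and $A_i(0)$ does not. By (3.11), such a rival exists with probability at most $Cd/q$. The same argument applies to the reflected sample. Outside an event of probability $Cd/q$, therefore, every $d$-rival $(u,v)$ satisfies

$$u\text{ is within $3k$ of one of }0,\ K,\ K+s;\qquad v\text{ is within $3k$ of one of }n+1,\ K+s,\ K. \tag{3.12}$$

Assume (3.12) and $|u-K|>7k$. This excludes the middle alternative in each list. The two first alternatives cannot hold together, since they give $u\le3k$ and $K\le n-s<6k$. The two last alternatives cannot hold together, since they give $v<u$. What remains is the case

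$$u\le3k,\qquad|v-K|\le3k, \tag{3.13}$$

and its mirror image.

In case (3.13), both $u+s$ and $K$ lie in $B=[s-4k,s+6k)$. The case can therefore arise only if $n\ge2s-4k\ge s+16k$. We apply (3.4) to $B$, with $10k$ in place of $k$, so that $B^*=[s-14k,s+16k)$. For $0\le t\le q$ let

$$A(t)=\Big\{\min_{1\le i\le3k}(Y_{i+s-t}-Y_i)\le\min_{j\in B,\ j\le n-s}(Y_{j+s}-Y_{j-t})\Big\}.$$

The indices $i$ and $j+s$ lie outside $B^*$, so $A(t)$ says that the vector with shift $-t$ belongs to a fixed set. These events increase with $t$. If a rival satisfies (3.13), then $A(d)$ occurs and $A(0)$ does not. By (3.4) and (3.5), this has probability

$$P(A(d))-P(A(0))\le(d/q)\,w(q)\le2d/q.$$

The mirror image is handled by reflection, and (3.10) follows. ∎

*Remarks.* Some restriction on $s$ is needed. For a uniform parent $L_2$ is of order $n^{-3/2}$, and so $N(2,1)$ is of order $n^{1/2}$. Randomness is needed as well: for equally spaced data every window of span $s-d$ is a rival.

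When $\kappa d\to0$, (3.3) shows that changing the span by $d$ moves Venter's interval by $O_P(d^2)$ ranks, uniformly in $F$. This holds even if $F$ is uniform or has several equal peaks.

The same is true if $d$ observations are replaced by arbitrary values, chosen after seeing the sample, where $d\le s$ and $s+d<n$. A shortest interval $I'$ of span $s$ for the altered data has length at most $L_{s+d}$. It holds between $s-d+1$ and $s+d+1$ of the original observations. Thus $I'$ and $I_s$ each contain a $2d$-rival of $I_{s+d}$, and their symmetric difference holds at most $4W(s+d,2d)+3d$ original observations.

**4. Speed of computation.** We charge one operation for each addition, subtraction or comparison of real numbers and for each manipulation of an index. For any nondecreasing list $y_1,\dots,y_m$, define windows and the minima $L_s$ as in Section 2. Call a window $(i,j)$ *live* if

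$$y_j-y_i\le L_{j-i+2}. \tag{4.1}$$

Every shortest window is live. After the data are sorted, the following procedure finds all live windows. For $m=1$ it returns $(1,1)$. For $m>1$ it has four steps.

(i) Apply the procedure to the thinned list $y_1,y_3,y_5,\dots$.

(ii) For each live window $(u,v)$ of the thinned list, form its *children*: the windows $(i,j)$ of the full list with $i\in\{2u-2,2u-1\}$ and $j\in\{2v-1,2v\}$.

(iii) In one pass through the children, record a shortest child of each span $s=1,\dots,m-1$, and take its length as $L_s$.

(iv) Return the windows of span 0 and the children of positive span that satisfy (4.1).

If $F$ may have atoms, we replace each observation $X_i$ by a pair $(X_i,\xi_i)$, where the $\xi_i$ are uniform variables independent of each other and of the data. Pairs are subtracted coordinatewise and compared lexicographically. We call this *random tie-breaking*.

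THEOREM 2. *For every input, the procedure finds a shortest window of each span. For a sample of size $n\ge2$ from any continuous $F$, the expected number of operations, including the sort, is at most $Cn\log n$. With random tie-breaking the same bound holds for every $F$.*

PROOF. Let $(i,j)$ be live, with $i<j$. It is a child of $(u,v)$, where $u=\lfloor i/2\rfloor+1\le v=\lceil j/2\rceil$. Put $c=v-u$, so that $j-i\le2c+2$. If $L'$ denotes the minima of the thinned list, then

$$y_{2v-1}-y_{2u-1}\le y_j-y_i\le L_{2c+4}\le L'_{c+2}.$$

So $(u,v)$ is live in the thinned list. Step (ii) therefore produces every live window of positive span, and by induction the procedure is correct.

Now let $F$ be continuous. The recursion visits the lists $Y_1,Y_{1+\ell},Y_{1+2\ell},\dots$ for $\ell=1,2,4,\dots$ with $\ell<2n$. The list with step $\ell$ has $\lceil n/\ell\rceil\le2n/\ell$ terms. Let $M_\ell(c)$ be the number of its live windows of span $c$, the span being measured in that list. Apart from the sort, the cost is at most $C\sum_\ell\sum_cM_\ell(c)$. It will thus suffice to show that

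$$\sum_cE\,M_\ell(c)\le Cn+2n\ell^{-2}\log(en). \tag{4.2}$$

To each $c$ attach the number $s=(c+3)\ell$. The values of $c$ with $s\ge n$ account for at most six windows in all. At most $1+\ell+\ell^{-1}\log(en)$ values have $c=0$ or $s\le\ell^2+\log(en)$. Each accounts for at most $2n/\ell$ windows, which is within the bound (4.2).

For the remaining values, $c\ge1$, $\ell^2<s<n$ and $\kappa\le1$. The interval $I_s$ contains $c+3$ consecutive terms of the list, so a live window of span $c$ has length at most $L_s$. In the original numbering such a window is $(i,i+c\ell)$. It contains the $\ell$ windows

$$(i+j,\ i+j+(c-1)\ell),\qquad0\le j<\ell,$$

and each of these is a $4\ell$-rival of $I_s$. Different live windows of span $c$ give different rivals. Writing $\lambda=\log(en/\ell^2)\ge\Lambda$, we obtain from (3.2)

$$E\,M_\ell(c)\le\ell^{-1}E\,N(s,4\ell)\le C\ell\exp\{C(\ell^2\lambda/s)^{1/2}\}. \tag{4.3}$$

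At most $n/\ell$ of these values of $c$ have $s\ge\ell^2\lambda$, and each contributes at most $C\ell$. There are at most $\ell\lambda$ others, and together they contribute at most

$$C\ell^2\lambda\exp(C\lambda^{1/2})\le C\ell^2e^\lambda\le Cn.$$

This proves (4.2).

Finally let $F$ be arbitrary. Every comparison of data in the procedure tests the sign of one of finitely many linear forms. So for each realization, the run on the pairs $(X_i,\xi_i)$ agrees with the run on the numbers $X_i+\xi_i/j$ for all large $j$. These numbers are a sample from a continuous distribution, and our bound does not depend on that distribution. Fatou's lemma transfers the bound to the pairs. A lexicographically shortest window is also shortest for the $X_i$. ∎

*Remarks.* For no continuous $F$ can the order $n\log n$ be lowered by an always correct method that, like ours, branches on signs of affine functions of the unsorted data. This is so even for $I_1$ alone, by the standard argument of Dobkin and Lipton [8]. Wp 1 the data reach a leaf of the decision tree whose set of inputs is open and convex. If $x_i-x_j$ takes both signs on this set, the set contains a point whose only tie is $x_i=x_j$, so the leaf must name $\{i,j\}$ as the closest pair. A leaf thus meets at most two orderings and has probability at most $2/n!$. The expected number of tests is therefore at least $\log_2(n!/2)$.

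Since $F$ may be an empirical distribution, Theorem 2 applies to a bootstrap resample of any data set, including one on which the procedure itself is slow.

The theorem also covers one-sided scan statistics

$$\max_{i<j}\ \psi\big(j-i,\ F_0(Y_j)-F_0(Y_i)\big),$$

where $F_0$ is a given distribution function and $\psi$ is nonincreasing in its second argument. Any penalty depending on $j-i$ is allowed. To save time, such maxima are often restricted to a sparse family of windows, as in Rivera and Walther [14]. Applied to the $F_0(Y_i)$, our procedure gives the exact maximum with $n-1$ evaluations of $\psi$. The expected cost is $O(n\log n)$ whatever the true $F$.

**5. Asymptotic distributions.** Let $s=s_n<n$. In this section we assume the following.

(5.1) *$F$ has a density $f$ that is positive and continuous on an interval $(a,b)$, possibly unbounded, and zero elsewhere.*

(5.2) *$s/\log n\to\infty$.*

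(5.3) *For each $\epsilon>0$ there is a compact $J\subset(a,b)$ with $P(I_s\subset J)\ge1-\epsilon$ for all large $n$.*

These conditions hold for $s=2r_n$ under the hypotheses of Theorem 1 of [15]. Its summability condition implies (5.2), and its proof shows that both ends of $I_s$ tend to the mode wp 1. They also hold when $f$ is positive and continuous on the whole line and $s/n$ has a limit in $(0,1)$. In that case, with probability tending to one, $I_s$ has bounded length and meets a fixed compact set.

Write $K=K_s$ and $h=L_s$. We slide an interval of length $h$ along the line and record its deficit

$$D(x)=s+1-\#\{j:x\le Y_j\le x+h\}. \tag{5.4}$$

Wp 1, $D(Y_K)=0$ and $D\ge1$ elsewhere. The function $D$ changes only at the *exits* $Y_j$ and the *entries* $Y_j-h$. Wp 1 these points are distinct, except that $\tau_0=Y_K$ is both an exit and an entry. List them as $\dots<\tau_{-1}<\tau_0<\tau_1<\cdots$.

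For $k\ge0$, let $R_k^+$ be the value of $D$ on the *gap* $(\tau_k,\tau_{k+1})$, and let $G_k^+$ be the length of that gap. Define $R_k^-$ and $G_k^-$ in the same way from $(\tau_{-k-1},\tau_{-k})$. Both paths $R^\pm$ start at 1, have steps $\pm1$ and stay positive. Their limit is Pitman's chain, which starts at 1 and has transition probabilities

$$P(z\to z\pm1)=\frac{z\pm1}{2z},\qquad z=1,2,\dots. \tag{5.5}$$

THEOREM 3a. *Assume* (5.1)–(5.3). *For each fixed $p$, the law of*

$$\big(R_k^+,\ R_k^-,\ G_k^+/G_0^+,\ G_k^-/G_0^+\big)_{0\le k\le p}$$

*converges in total variation. In the limit $R^+$ and $R^-$ are independent copies of the chain* (5.5), *and the $G_k^\pm$ may be taken to be standard exponential variables, independent of each other and of the chains.*

PROOF. On each compact subinterval of $(a,b)$ the largest spacing tends to zero. By (5.1) and (5.3), for every fixed $m$ we therefore have $P\{m<K<n-s-m\}\to1$ and

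$$\max f/\min f\to1\ \text{ in probability on each of }\ [Y_{K-m},Y_{K+m}],\ \ [Y_{K+s-m},Y_{K+s+m}]. \tag{5.6}$$

We disregard events of vanishing probability on which an index falls outside $[1,n]$. By (5.2), $\kappa\to0$.

We first find the conditional law of the paths given their values at a fixed step $m>p$. Let $U=(\tau_{-m-1},\tau_{m+1})$. Call the observations in $U$ and in $U+h$ *inner*. They form two runs, within $m$ ranks of $K$ and of $K+s$ respectively. For large $n$ there is an observation between the runs, so $U$ and $U+h$ are disjoint and there are $2m+2$ inner observations. Their indices are determined by $K$, $R_m^+$ and $R_m^-$.

Let $\mathcal G$ be the $\sigma$-field generated by $K$, $h$, $R_m^\pm$ and the order statistics that are not inner. The interval $U$ is $\mathcal G$-measurable. For example, $\tau_{m+1}=\min(Y_i,Y_j-h)$, where $i$ and $j$ are the first indices after the two runs.

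Given $\mathcal G$, the sample is specified by two things: the increasing vector $(\tau_{-m},\dots,\tau_m)$ with coordinates in $U$, and the types, exit or entry, of $\tau_{\pm1},\dots,\tau_{\pm m}$. The number of each type on each side is prescribed by $R_m^\pm$. Every inner observation equals some $\tau_k$ or $\tau_k+h$. For fixed types, the map from $(h,\tau_{-m},\dots,\tau_m)$ to the inner observations is linear with determinant $\pm1$. Hence the conditional density of an arrangement, with respect to Lebesgue measure times counting measure, is proportional to

$$\prod_{Y_j\text{ inner}}f(Y_j)\cdot\mathbf 1\{D(x)\ge1\text{ for all }x\ne\tau_0\}. \tag{5.7}$$

By (5.6), the ratio of the largest to the smallest value of the product tends to one in probability.

As for the indicator, the arrangement affects $D$ only on $U-h$, $U$ and $U+h$, and by at most $2m+2$. On $U$ the condition says exactly that both paths are positive. Suppose the actual sample has $D(x)\le2m+2$ at some $x\in U\pm h$. Then $[x,x+h]$ contains a $(2m+2)$-rival whose left end is at least $K+s-m$ or whose right end is at most $K+m$. This forces $W(s,2m+2)\ge s-3m-2$, which by (3.3) has probability tending to zero. So with probability tending to one, the condition on $U\pm h$ holds for every arrangement.

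Up to a total variation error that tends to zero in probability, we have thus shown the following.

(5.8) *Given $\mathcal G$, the two paths are independent, and uniform among the positive $m$-step paths from 1 to $R_m^+$ and from 1 to $R_m^-$ respectively. The $2m+2$ gap lengths are independent of the paths and proportional to independent standard exponential variables.*

Next we show that the paths have no drift. More precisely, for $0<\eta<\frac12$,

$$\lim_{m\to\infty}\ \limsup_{n\to\infty}\ P\{R_m^\pm>2+8\eta m\}=0. \tag{5.9}$$

Call an index $i$ with $m<i\le n-s-m$ *regular* if, for both $u=i$ and $u=i+s$,

$$\left|\,2m\,\frac{F(Y_{u+j})-F(Y_u)}{F(Y_{u+m})-F(Y_{u-m})}-j\,\right|\le\frac{\eta m}2\qquad\text{for all }|j|\le m.$$

Condition on the order statistics with indices outside $Q=(i-m,i+m)\cup(i+s-m,i+s+m)$. In each part of $Q$, the rescaled values $F(Y_j)$ then form an ordered uniform sample of size $2m-1$. So the conditional probability that $i$ is not regular is a number $\pi_m$ depending only on $m$ and $\eta$. By Hoeffding's inequality $\pi_m$ tends to zero exponentially in $m$.

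Let $H$ be the least length of a window of span at least $s$ with neither end in $Q$. Moving the ends of $I_{s+4m}$ inward until they leave $Q$ shows that $L_s\le H\le L_{s+4m}$. Consider the event

$$Y_{i+s-m}-Y_{i+m}\le H.$$

It is determined by the conditioning variables, it is implied by $K=i$, and it implies that $(i+m,i+s-m)$ is a $6m$-rival of $I_{s+4m}$. Summing over $i$ and using (3.2), we get

$$\limsup_{n\to\infty}P\{K\text{ is not regular}\}\le\pi_m\limsup_{n\to\infty}E\,N(s+4m,6m)\le Cm^2\pi_m. \tag{5.10}$$

Put $\alpha=(Y_{K+m}-Y_{K-m})/(2m)$ and $\beta=(Y_{K+s+m}-Y_{K+s-m})/(2m)$. If $K$ is regular and the ratios in (5.6) are close enough to one, then

$$|Y_{K+j}-Y_K-j\alpha|\le\eta m\alpha,\qquad|Y_{K+s+j}-Y_{K+s}-j\beta|\le\eta m\beta,\qquad|j|\le m.$$

The window $(K-m,K+s-m)$ is longer than $I_s$. Hence $(1-\eta)\beta\le(1+\eta)\alpha$, and so $\beta\le(1+4\eta)\alpha$.

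Suppose $\tau_1,\dots,\tau_m$ consist of $u$ exits and $v$ entries. Then $v<m$, and $Y_{K+u}-Y_K<Y_{K+s+v+1}-Y_{K+s}$. It follows that

$$u-\eta m\le(1+4\eta)(v+1+\eta m),$$

whence $R_m^+=1+u-v\le2+8\eta m$. The argument for $R_m^-$ is symmetric. Together with (5.10) this proves (5.9).

It remains to count paths. Let $b_m(z,y)$ be the number of positive $m$-step paths from $z$ to $y$, and let $c=(m+y-z)/2$ be an integer. By reflection,

$$b_m(z,y)=\binom mc-\binom m{c+z}=\sum_{j=0}^{z-1}\binom m{c+j}\frac{y-z+2j+1}{c+j+1}.$$

The numerators sum to $zy$, and their absolute values sum to at most $z(z+1)y$. So for fixed $z$ we have $b_m(z,y)\sim2zy\,m^{-1}\binom mc$ as $m\to\infty$ and $y/m\to0$. Under the uniform law in (5.8), a given positive initial path of $p$ steps ending at $z$ therefore has probability

$$b_{m-p}(z,y)/b_m(1,y)\to z\,2^{-p}\qquad(m\to\infty,\ y/m\to0).$$

This is its probability under (5.5). The theorem follows from (5.8) and (5.9) on choosing first $\eta$ small, then $m$ large, and then letting $n\to\infty$. ∎

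We can now say how neighbouring shortest intervals are related.

THEOREM 3b. *Assume* (5.1)–(5.3) *and fix $d\ge1$. Then $K_{s-d}-K_s$ has a limit law that depends only on $d$. Further, $N(s,d)$ converges in law to a variable $N_d$ with*

$$E(\cosh u)^{-2N_d}=\{\cosh((d+1)u)\}^{-2}\quad(u>0),\qquad E\,N_d=(d+1)^2. \tag{5.11}$$

*Finally,*

$$P(I_{s-1}\subset I_s)\to2-2\log2=0.6137\ldots. \tag{5.12}$$

PROOF. A $d$-rival $(j,j+s-d)$ lies in $[x,x+h]$ exactly when

$$Y_{j+s-d}-h\le x\le Y_j. \tag{5.13}$$

This range runs from an entry to an exit, and $D\le d$ on it. Its length is $h$ minus the length of the rival. So the paths and the ratios of the gaps determine the positions of the rivals relative to $K$, and also which rival is shortest.

At least half of the first $k$ steps of either path go up. Hence $R_k^+\le d$ or $R_k^-\le d$ implies $W(s,d)\ge k/2-d$. By (3.3), the probability that either path visits $[1,d]$ from step $p$ on is small for large $p$, uniformly in large $n$.

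The same is true of the chain (5.5), which is transient. Indeed $1/z$ is harmonic for it on $z\ge2$, so from $z>d$ it ever reaches $d$ with probability $d/z$. Truncating at step $p$ and applying Theorem 3a, we find that $N(s,d)$ and $K_{s-d}-K_s$ converge in law to the corresponding functionals of the limit.

The rivals correspond to the exits $Y_j$ with $D(Y_j)\le d$. These are $\tau_0$, the up-steps of $R^+$ from levels at most $d$, and the down-steps of $R^-$ to levels at most $d$. Let $\sigma^\pm$ be the numbers of steps that the two limiting chains make within $\{1,\dots,d+1\}$. Among such steps of either chain, the up-steps outnumber the down-steps by $d$. Therefore

$$2N_d=(\sigma^++1)+(\sigma^-+1).$$

Put $\zeta=1/\cosh u$ and $\phi_z=z\,E_z\zeta^{\sigma}$, where $\sigma$ is this number of steps for a chain started at $z$. Set $\phi_0=0$. Conditioning on the first step, or at $z=d+1$ on whether the chain returns to $d$, gives

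$$\phi_z=\tfrac12\zeta(\phi_{z-1}+\phi_{z+1})\quad(1\le z\le d),\qquad\phi_{d+1}=1+\zeta\phi_d.$$

The first equations give $\phi_z=\phi_1\sinh(zu)/\sinh u$. The last then gives $\zeta\phi_1=1/\cosh((d+1)u)$. This proves the first formula of (5.11), and expansion at $u=0$ gives the mean. For $d=1$ the generating function is $E\,z^{N_1}=z^2/(2-z)^2$, so

$$P(N_1=k)=(k-1)2^{-k},\qquad k\ge2.$$

For $d=1$, the range (5.13) cannot have $\tau_0$ in its interior, since that would require both $j>K$ and $j\le K$. Nor can it have any other $\tau_k$ in its interior, since $D\le1$ on it. It is thus a single gap. In this way the 1-rivals correspond one-to-one to the gaps on which $D=1$.

The interval $I_{s-1}$ corresponds to the longest of these gaps. The two rivals contained in $I_s$ correspond to the two gaps adjacent to $\tau_0$. In the limit the gap lengths are exchangeable given the paths, so

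$$P(I_{s-1}\subset I_s)\to E\,\frac2{N_1}=\sum_{k\ge2}\frac{2(k-1)}{k\,2^k}=2-2\log2.\qquad∎$$

*Remarks.* By (5.11), $2N_d$ is distributed as the sum of two independent exit times from $(-d-1,d+1)$ of a simple random walk started at 0. This is a discrete form of the identity of Ciesielski and Taylor [6]. Taking $d=2$ in Theorem 3b shows that when $r_n$ is lowered by one, the rank of Venter's second estimate changes by an amount whose limit law does not depend on $f$.

The orders in Theorem 1 cannot be improved. Under (5.1)–(5.3), Fatou's lemma gives $\liminf E\,N(s,d)\ge(d+1)^2$ for each fixed $d$. As for (3.3), the chain satisfies $E\,R_k^2=1+3k$. So for an integer $x\ge1$ we have $R_{2x}\le4x^{1/2}$ with probability at least $\frac12$. A visit of $R^+$ to $[1,d]$ at step $2x$ or later forces $W(s,d)>x$. Hence

$$\liminf_{n\to\infty}P\{W(s,d)>x\}\ge\tfrac12\min\{1,\ d/(4x^{1/2})\}.$$
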